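\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[small,bf]{caption}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HC}{\mathrm{H_C}}
\newcommand{\algobox}[1]{\centering\fbox{\begin{minipage}{0.94\textwidth}#1\end{minipage}}}

\begin{document}

\title{Most Correlated Arms Identification\\ without Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the guarantees of Liu and Bubeck for SR-C and SE-C, their two adaptive algorithms for finding the most correlated arms. Both algorithms are invariant under a common rescaling of their estimates, so it is enough to compare the relative errors with one another. One Gaussian integral does this, and one lemma then yields both guarantees. The constants are explicit, and SE-C run at confidence level $\delta$ turns out to fail with probability at most $\delta^2$.
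\end{abstract}

\section{Introduction}

The following problem is due to \citet{LB14}. Fix integers $2\le h<K$. The vectors $X^t=(X_{1,t},\ldots,X_{K,t})^\top$, $t\ge1$, are drawn independently from $\mathcal N(0,\Sigma)$, where $\Sigma=(\sigma_{j\ell})$ is unknown and has unit diagonal. At time $t$ an agent picks a set of coordinates, or \emph{arms}, in the light of what it has seen so far. It observes these coordinates of $X^t$, and each one counts as a \emph{sample}. For a pair of distinct arms $e=\{j,\ell\}$ put $d_e=1-\sigma_{j\ell}$, and let $E(A)$ be the set of pairs contained in $A$. The agent looks for the set $S^*$ of $h$ arms that minimizes $\sum_{e\in E(S^*)}d_e$, which is assumed to be unique. Its members are the \emph{optimal} arms, and the other arms are \emph{suboptimal}. There are two ways to measure success.

\medskip
\noindent\textbf{Fixed-Budget:} The agent has $n$ samples to spend, and its answer $\hat S$ should differ from $S^*$ with small probability.

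\noindent\textbf{Fixed-Confidence:} The answer must be right with probability at least $1-\delta$, and the agent should spend few samples.
\medskip

The guarantees involve the following quantities. For sets $A,B$ of $h$ arms, an arm $i$ and $\theta\ge1$, let
$$
\D(A,B)=\frac{\sum_{e\in E(B)\setminus E(A)}d_e}{\sum_{e\in E(A)\setminus E(B)}d_e},\qquad
R_i=\min_{B\ni i}\D(S^*,B),\qquad
\alpha(\theta)=\frac12\Big(\log\theta-1+\frac1\theta\Big),
$$
where $0/0=1$ and $x/0=\infty$ for $x>0$. The definition of $S^*$ gives $\D(A,S^*)\le1$ for all $A$, and $R_i>1$ for suboptimal $i$. Set $a_i=\alpha(R_i)$ if $i$ is suboptimal, and $a_i=\min_{j\notin S^*}\alpha(R_j)$ if $i$ is optimal. The complexity measure of Liu and Bubeck is then
$$\HC=\sum_{i=1}^K\frac1{a_i}.$$

Their main result (Theorems 3 and 4 of their paper) is that $\HC+K$ samples suffice in both settings, up to logarithmic factors. We prove both theorems for the same algorithms with the same parameters. Their assumption $\sigma_{j\ell}\ge0$ is not needed, and perfectly correlated arms are allowed. Section 2 contains the lemma that drives the proof, and Sections 3 and 4 read the two theorems off it. Section 5 compares the argument with the original one. The only tail bound is proved in the Appendix.

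\medskip
\noindent\textbf{Remark:} Since $\alpha(e^u)=\frac12\int_0^u(1-e^{-v})\,dv$, the function $\alpha$ is an increasing bijection from $[1,\infty]$ to $[0,\infty]$. Also $\alpha(e^{4u})=2\int_0^u(1-e^{-4v})\,dv$ and $1-e^{-4v}\le4(1-e^{-v})$, so
\begin{equation}\label{eq:alpha}
\alpha(\theta^4)\le16\,\alpha(\theta)\qquad\text{for all }\theta\ge1.
\end{equation}

\subsection*{Related Work}
The closest work is \citet{LB14}, and we know of no other proof of their theorems. The estimator and the algorithms are theirs. So are two steps that we keep in Lemma~\ref{lem:sep}: multiplicative errors pass through the ratios $\D$, and a max-min score is bounded by substituting $S^*$ for either argument. The algorithms descend from Successive Rejects \citep{ABM10} and Successive Elimination \citep{EMM06}. \citet{BP19} adapt the estimator to a different objective.

For bandits ranked by their means, it is a familiar idea to control the difference of two estimates directly; see \citet{ABM10} and, for dependent arms, \citet{SBV23}. We use its multiplicative analogue. The exact law of a ratio of two correlated sample variances goes back to \citet{B35} and \citet{F38}. Lemma~\ref{lem:ratio} is a Chernoff bound for this classical statistic, and we claim no novelty for it. The comparison of the active arms with $\HC$ in Section 3 is the inequality $H_2\le H_1$ of \citet{ABM10}; see also \citet{KK26}. A common treatment of the two settings, for means, appears in \citet{GGL12}.

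\section{Correlation Estimates up to Scale}

For $e=\{j,\ell\}$, the difference-based estimate of $d_e$ at time $t$ is
$$\hat d_{e,t}=\frac1{2t}\sum_{s=1}^t(X_{j,s}-X_{\ell,s})^2 .$$
Let $\hat\D_t$ be $\D$ with $\hat d_{e,t}$ in place of $d_e$. The \emph{score} of an arm $i$ in a set $S$ is
$$U_t(i,S)=\max_{A\subset S,\,|A|=h}\ \ \min_{i\in B\subset S,\,|B|=h}\ \hat\D_t(A,B).$$
We define these variables from the full vectors $X^1,\ldots,X^t$, so they do not depend on any sampling strategy. The algorithms evaluate $U_t(i,S)$ only when all of $S$ has been observed at times $1,\ldots,t$.

Multiplying all the estimates by one positive number changes no score. What matters is therefore the spread of the factors $\hat d_{e,t}/d_e$, and not their distance from $1$.

\begin{lemma}[Separation]\label{lem:sep}
Let $t\ge1$, $g>0$ and $\theta=\alpha^{-1}(g)$. Outside an event of probability at most $K^4e^{-2tg}$, the following holds for every $S\supset S^*$ and every $i\in S$:
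$$U_t(i,S)<\theta^2\ \text{ if $i$ is optimal},\qquad\quad U_t(i,S)>\theta^2\ \text{ if }\alpha(R_i)\ge16g .$$
\end{lemma}
\begin{proof}
A pair with $d_e=0$ has $\hat d_{e,t}=0$ almost surely, so we delete such pairs from all sums. Some pair remains, because $S^*$ is unique. For each remaining pair $e=\{j,\ell\}$,
$$\hat d_{e,t}=d_e\,\frac{\|\xi_e\|^2}{t},\qquad\text{where}\quad \xi_e=\Big(\frac{X_{j,s}-X_{\ell,s}}{\sqrt{2d_e}}\Big)_{s\le t}\sim\mathcal N(0,I_t).$$
Let $W=\max_{e,f}\|\xi_e\|/\|\xi_f\|$. By Lemma~\ref{lem:ratio} in the Appendix, each of these ratios reaches $\theta$ with probability at most $e^{-2tg}$. Hence $\P(W\ge\theta)\le K^4e^{-2tg}$.

Suppose that $W<\theta$. In passing from $\D$ to $\hat\D_t$, the numerator and the denominator are each multiplied by a number between $\min_e\|\xi_e\|^2/t>0$ and $\max_e\|\xi_e\|^2/t$. Thus $W^{-2}\D\le\hat\D_t\le W^2\D$. If $i$ is optimal, the choice $B=S^*$ gives $U_t(i,S)\le W^2<\theta^2$. If $\alpha(R_i)\ge16g$, then $R_i\ge\theta^4$ by \eqref{eq:alpha}, and the choice $A=S^*$ gives $U_t(i,S)\ge W^{-2}R_i>\theta^2$.
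\end{proof}

\section{Fixed-Budget Setting: Analysis of SR-C}

SR-C, recalled in Figure~\ref{fig:sr}, discards an arm of highest score at each of $K-h$ prescribed times. It stays within the budget, since $\sum_kn_k+hn_{K-h}\le K+(n-K-1)$. We take $n>K+1$, as the bound below says nothing otherwise.

\begin{figure}[ht]
\algobox{
\textbf{Input:} budget $n$. Put $S_1=[K]$, $L=1+\sum_{i=h+1}^K\frac1i$ and $n_0=0$.\\[1mm]
For $k=1,\ldots,K-h$:\\
(1) Observe $S_k$ at all times $n_{k-1}<t\le n_k$, where $n_k=\big\lceil\frac{n-K-1}{L\,(K+1-k)}\big\rceil$.\\
(2) Obtain $S_{k+1}$ from $S_k$ by deleting one arm $i$ that maximizes $U_{n_k}(i,S_k)$.\\[1mm]
\textbf{Output:} $\hat S=S_{K-h+1}$.}
\caption{The SR-C algorithm of Liu and Bubeck.}\label{fig:sr}
\end{figure}

\begin{theorem}\label{th:sr}
The output of SR-C obeys
$$\P(\hat S\ne S^*)\le K^3\exp\Big(-\frac{n-K-1}{16\,L\,\HC}\Big).$$
\end{theorem}
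\begin{proof}
Let $x=(n-K-1)/(16L\HC)$. (If $\HC=0$, every $a_i$ is infinite; take any $x>0$ and let $x\to\infty$ at the end.) For each $k$, apply Lemma~\ref{lem:sep} with $t=n_k$ and $g=x/n_k$. Each application fails with probability at most $\min(1,K^4e^{-2x})\le K^2e^{-x}$, so all of them succeed with probability at least $1-K^3e^{-x}$.

On this event, suppose that $S^*\subset S_k$. Let $j$ be a suboptimal arm of $S_k$ with the largest $a_j$. Every arm of $S_k$ contributes at least $1/a_j$ to $\HC$, so
$$\alpha(R_j)=a_j\ge\frac{|S_k|}{\HC}=\frac{K+1-k}{\HC}\ge\frac{16x}{n_k}.$$
By the lemma, $j$ has a higher score than every optimal arm. Hence $S^*\subset S_{k+1}$, and by induction $\hat S=S^*$.
\end{proof}

\section{Fixed-Confidence Setting: Analysis of SE-C}

SE-C, recalled in Figure~\ref{fig:se}, discards an arm as soon as its score reaches a threshold. This threshold is the one in Lemma~\ref{lem:sep}, with $g=g_t$.

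\begin{figure}[ht]
\algobox{
\textbf{Input:} $\delta\in(0,1)$. Put $M=2K^2/\delta$ and $g_t=\log(Mt^2)/t$.\\[1mm]
Start with $t=1$ and observe $A_1=[K]$. While $|A_t|>h$:\\
(1) Let $A_{t+1}=\{i\in A_t:\ U_t(i,A_t)<(\alpha^{-1}(g_t))^2\}$.\\
(2) Observe $A_{t+1}$ at time $t+1$, and increase $t$ by one.\\[1mm]
\textbf{Output:} $\hat S=A_t$.}
\caption{The SE-C algorithm of Liu and Bubeck.}\label{fig:se}
\end{figure}

\begin{theorem}\label{th:se}
With probability at least $1-\delta^2$, SE-C stops, outputs $S^*$, and spends at most $162\sum_{i=1}^Km_i$ samples, where
$$m_i=\max\Big(1,\ \frac1{a_i}\log\frac{2K^2}{\delta a_i}\Big)$$
and $m_i=1$ if $a_i=\infty$. In particular, the number of samples is then $\widetilde{\mathcal O}(\HC+K)$.
\end{theorem}
\begin{proof}
Let $T_i=\lceil160\,m_i\rceil$.

\smallskip
\noindent\textbf{Step One:} We check that $a_i\ge16\,g_{T_i}$, which is clear if $a_i=\infty$. Otherwise $M/a_i\le e^{a_im_i}$, so $Mm_i\le a_im_i\,e^{a_im_i}\le e^{2a_im_i}$. Since $M\ge18$, we have $T_i\le M^2m_i$. Therefore
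$$MT_i^2\le(Mm_i)^5\le e^{10a_im_i}\le e^{a_iT_i/16},$$
as required.

\smallskip
\noindent\textbf{Step Two:} Apply Lemma~\ref{lem:sep} with $g=g_t$ for every $t$. The failure probabilities add up to at most $\sum_{t\ge1}\delta^2/(4t^4)\le\delta^2$. If no application fails, then $S^*\subset A_t$ throughout, by induction. By Step One, a suboptimal arm $i$ is discarded at time $T_i$ at the latest. If $i$ is optimal, then $\alpha(R_j)\ge a_i\ge16\,g_{T_i}$ for every suboptimal $j$, so all of these are discarded by time $T_i$. The algorithm then observes $S^*$ once more and outputs it. Thus each arm $i$ is sampled at most $T_i+1\le162\,m_i$ times.
\end{proof}

\section{Discussion}

The original analysis is already elementary, so we say what has been saved. For each algorithm separately, it puts a two-sided confidence interval around every correlation and derives bounds on the scores. It draws on both chi-square tails, on a comparison of $\alpha(\theta^q)$ with $\alpha(\theta)$ deduced from asymptotics, and on an inversion of $g_t$ that is left to the reader. Here the scores are examined once, through the single variable $W$. One Markov inequality replaces the two tails, and the two remaining facts take a few explicit lines.

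Dropping the intervals is also what gives $\delta^2$. At $t=1$, the event used by Liu and Bubeck for SE-C requires $\xi_e^2>1/\alpha^{-1}(\log M)\ge1/(3M^2)$. For fixed $K$, this fails with probability at least a constant times $\delta$, so no sharper estimate of that event would yield Theorem~\ref{th:se}.

We have not revisited their results on non-adaptive sampling. Our argument also leaves untouched their question of whether another algorithm can reduce the contribution of the optimal arms to $\HC$.

\appendix
\section{A Technical Lemma}

\begin{lemma}[Ratio of Gaussian Norms]\label{lem:ratio}
Let $(\xi_s,\eta_s)$, $s=1,\ldots,t$, be independent with law $\mathcal N(0,C)$, where $C=\bigl(\begin{smallmatrix}1&r\\ r&1\end{smallmatrix}\bigr)$ and $|r|\le1$. For every $\theta>1$,
$$\P\big(\|\xi\|\ge\theta\|\eta\|\big)\le\Big(\frac{\theta+\theta^{-1}}2\Big)^{-t}\le e^{-2t\alpha(\theta)}.$$
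\end{lemma}
\begin{proof}
For $v\sim\mathcal N(0,C)$ and a symmetric matrix $\Lambda$, one has $\E\,e^{v^\top\Lambda v/2}=\det(I-C\Lambda)^{-1/2}$ whenever the left side is finite (write $v=C^{1/2}z$ and diagonalize $C^{1/2}\Lambda C^{1/2}$). Take $\Lambda=\mathrm{diag}(\lambda,-\lambda\theta^2)$ with $\lambda=(1-\theta^{-2})/2$. The expectation is finite because $0<\lambda<1$. By Markov's inequality,
$$\P\big(\|\xi\|\ge\theta\|\eta\|\big)\le\E\,e^{\lambda(\|\xi\|^2-\theta^2\|\eta\|^2)/2}
=\big[(1-\lambda)(1+\lambda\theta^2)+(r\lambda\theta)^2\big]^{-t/2}.$$
The correlation enters only through a square, which we drop. Since $(1-\lambda)(1+\lambda\theta^2)=(\theta+\theta^{-1})^2/4$, the first inequality follows. For the second, put $y=1-1/\theta\ge0$. Then
$$e^{2\alpha(\theta)}=\theta e^{-y}\le\theta\Big(1-y+\frac{y^2}2\Big)=\frac{\theta+\theta^{-1}}2,$$
as claimed.
\end{proof}

\end{document}
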